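\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\ga}{\gamma}
\newcommand{\Ga}{\Gamma}
\newcommand{\om}{\omega}
\newcommand{\Mod}{\operatorname{Mod}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\defeq}{\mathrel{\mathop:}=}

\begin{document}

\title[Overlap of uniform trees and bases]{Uniform spanning trees and matroid bases nearly minimize the expected overlap}
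\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The reciprocal of the $2$-modulus of the spanning trees of a graph is the smallest possible expected overlap of two i.i.d.\ random spanning trees. We show that the uniform spanning tree always comes within a factor of $2$ of this minimum, and that $2$ is sharp. With the constant $15$, the same is true for the bases of every matroid and for $p$-modulus with any $p\ge 2$. No constant works when $p<2$, and no constant below $3$ works for all matroids. The proof also shows that the sum of the squared effective resistances of the edges of a graph is comparable to the expected weight of its random minimum spanning tree.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that two users of a network each broadcast along a random spanning tree, drawn independently from the same distribution, and that they wish to share as few links as possible. Albin and Poggi-Corradini \cite{apc} showed that finding the best distribution is the Lagrangian dual of a modulus problem. There is also a distribution that requires no optimization at all, namely the uniform one. Inserting it into the dual problem, they obtained the bound
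\begin{equation}\label{eq:apc}
\Mod_2(\Ga)^{-1}\le\sum_{e\in E}\mathcal R_{\rm eff}(e)^2
\end{equation}
for the family $\Ga$ of spanning trees, and they closed their paper by comparing the two distributions numerically on one graph.

In this paper we ask how much can be lost in \eqref{eq:apc}. For a general family of objects the loss from uniform sampling is unbounded. Indeed, take $k$ disjoint objects together with a very large number of objects through one common edge. The minimum overlap is of order at most $1/k$, while two uniform objects nearly always meet. Even for spanning trees, the uniform distribution can overuse an individual edge by an arbitrarily large factor. We will see that the total overlap is nevertheless less than twice the optimum.

\subsection{Modulus of spanning trees and bases}

Throughout, $\Ga$ is the family of bases of a loopless matroid of rank $r\ge1$ on a finite set $E$, with weights $0<\si(e)<\infty$. The main example is the family of spanning trees of a connected graph $G=(V,E,\si)$, where parallel edges are allowed. We write $\cl$ for closure in the matroid, $\ga-e+a$ for $(\ga\setminus\{e\})\cup\{a\}$, and $f(A)=\sum_{e\in A}f(e)$.

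For $1<p<\infty$ and a density $\rho:E\to[0,\infty)$, let $\cE_{p,\si}(\rho)=\sum_e\si(e)\rho(e)^p$. The density is \emph{admissible} if $\rho(\ga)\ge1$ for all $\ga\in\Ga$, and $\Mod_{p,\si}(\Ga)$ is the least $p$-energy of an admissible density. We set
\[
q\defeq\frac p{p-1},\qquad\theta\defeq q-1,
\]
so that $p\ge2$ corresponds to $0<\theta\le1$. Let $\cP(\Ga)$ be the set of probability mass functions (pmfs) on $\Ga$. If $\underline\ga$ has pmf $\mu$, its \emph{usage} is $\eta_\mu(e)\defeq\bP_\mu(e\in\underline\ga)$.

\begin{theorem}[{\cite[Section 5]{apc}}]
For $1<p<\infty$,
\begin{equation}\label{eq:dual}
\Mod_{p,\si}(\Ga)^{-\theta}=\min_{\mu\in\cP(\Ga)}\cE_{q,\si}(\eta_\mu/\si).
\end{equation}
\end{theorem}

When $p=2$ and $\si\equiv1$, the quantity being minimized is $\bE_\mu|\underline\ga\cap\underline\ga'|$, where $\underline\ga$ and $\underline\ga'$ are independent with pmf $\mu$.

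\begin{definition}
The (weighted) \emph{uniform pmf} is $\mu_0(\ga)\propto\prod_{e\in\ga}\si(e)$. We write $\eta_0$ for its usage and put $R\defeq\eta_0/\si$.
\end{definition}

For spanning trees, $R(e)$ is the effective resistance between the ends of $e$, by Kirchhoff's theorem \cite[Section 4.2]{lp}. In general, \eqref{eq:dual} gives $\Mod_{p,\si}(\Ga)^{-\theta}\le\cE_{q,\si}(R)$. Our goal is to reverse this inequality.

\subsection{Connection to earlier work}

The graphs for which $\mu_0$ is exactly optimal are studied in \cite{achpst}. That paper also describes the optimal usage by successively shrinking dense subgraphs, and the description is extended to matroids in \cite{tpc}. We are not aware of an earlier constant-factor converse to \eqref{eq:apc}.

For matroids, the closest result we know is that of Goswami, Livanos, Manurangsi, Merino, Park and Srinivasan \cite{glmmps}: the expected distance $r-\bE_{\mu_0}|\underline\ga\cap\underline\ga'|$ between two uniform bases is at least $1/16$ of the largest distance between two bases. If there are $k\ge2$ disjoint bases, this bounds the expected overlap by $15r/16$, whereas we obtain $15r/k$. The entropy estimates of Anari, Oveis Gharan and Vinzant \cite{aov} also constrain $\eta_0$, but they concern $\sum\eta_0\log\eta_0$ rather than a power of $\eta_0$. Both works rely on log-concave polynomials, which we do not use.

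The sum in \eqref{eq:apc} also occurs in potential theory on graphs. It appears in the formula of Richman, Shokrieh and Wu \cite{rsw} for the number of two-forests, next to a discrete version of the tau constant of a metric graph. These two terms, in a different combination, make up the quantity $H$ of Section~\ref{sec:trees}.

\subsection{Main results}

\begin{itemize}
\item For every weighted matroid and every $p\ge2$, we prove that
\[
\cE_{q,\si}(R)<15\,\Mod_{p,\si}(\Ga)^{-\theta}
\]
(Theorem~\ref{thm:matroid}). Both sides are compared with the cost of a random greedy basis, which is introduced in Section~\ref{sec:greedy}.

\item For spanning trees and $p=2$, an independent argument gives
\[
\Mod_{2,\si}(\Ga)^{-1}\le\sum_{e\in E}\si(e)R(e)^2<2\,\Mod_{2,\si}(\Ga)^{-1}
\]
(Theorem~\ref{thm:trees}). The factor $2$ counts the two directions in which a rooted tree can use an edge (Section~\ref{sec:interp}).

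\item We show by examples that $2$ is sharp for graphs, that the constant for matroids is at least $3$, and that the range $p\ge2$ cannot be enlarged (Section~\ref{sec:examples}). The best constant for matroids is not determined here.
\end{itemize}

\section{Optimal pmfs and greedy bases}\label{sec:greedy}

\subsection{Level sets of the optimal usage}

The following property is well known, see \cite{fujishige,achpst,tpc}. We include its short proof.

\begin{lemma}\label{lem:level}
Let $\mu^*$ attain the minimum in \eqref{eq:dual}, and let $\eta^*=\eta_{\mu^*}$ and $\xi=\eta^*/\si$. Then $\eta^*(A)=\rank A$ for every set of the form $A=\{\xi\le t\}$. In particular, $\xi>0$.
\end{lemma}

\begin{proof}
Suppose that $\mu^*(\ga)>0$ and $|\ga\cap A|<\rank A$. Pick $e\in A\setminus\cl(\ga\cap A)$. The circuit in $\ga+e$ contains some $a\notin A$. Moving mass from $\ga$ to $\ga-a+e$ changes the energy at the rate $q(\xi(e)^\theta-\xi(a)^\theta)<0$, a contradiction. So $\eta^*(A)=\rank A$. Taking $t=0$ shows that $\{\xi=0\}$ has rank zero, and hence is empty.
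\end{proof}

\subsection{The greedy basis}

Let $\om$ be a Poisson process on $E\times(0,\infty)$ in which each $a\in E$ arrives at rate $\si(a)$. Almost surely the arrival times are distinct and locally finite, and every element arrives infinitely often. We only consider such configurations. We will use the following standard identity, see \cite[Chapter 4]{last-penrose}.

\begin{fact}[Mecke]
For measurable $F\ge0$,
\[
\bE\sum_{(a,u)\in\om}F\big(a,u,\om\setminus\{(a,u)\}\big)=\sum_{a\in E}\si(a)\int_0^\infty\bE F(a,u,\om)\,du.
\]
\end{fact}

\begin{definition}
A point $(a,u)\in\om$ is \emph{greedy} if $a$ is not in the closure of the elements that arrive before time $u$. There are exactly $r$ greedy points, and their elements form the \emph{greedy basis}. We set
\[
W_\theta\defeq\bE\sum_{(a,u)\text{ greedy}}u^\theta.
\]
\end{definition}

Thus $W_1$ is the expected weight of a minimum basis when the elements have independent exponential weights with rates $\si(e)$. Let $X_u\subset E$ be the set of elements that have arrived by time $u$. The next proof is a Poisson clock argument of the kind used for submodular functions in \cite{ccpv}.

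\begin{lemma}\label{lem:W}
If $p\ge2$, then $W_\theta\le\Mod_{p,\si}(\Ga)^{-\theta}$.
\end{lemma}

\begin{proof}
Let $t_1<\dots<t_l$ be the values of the function $\xi$ in Lemma~\ref{lem:level}. Put $E_j=\{\xi=t_j\}$, $A_j=E_1\cup\dots\cup E_j$ and $A_0=\varnothing$, and define
\[
F_j(u)=A_j\cap\cl\big(A_{j-1}\cup(X_u\cap E_j)\big),\qquad d_j(u)=\rank A_j-\rank F_j(u).
\]
By submodularity, $r-\rank X_u\le\sum_jd_j(u)$. By Lemma~\ref{lem:level}, $d_j(0)=\eta^*(E_j)$, and $d_j$ drops by one at the rate
\[
\si(A_j\setminus F_j)=\frac{\eta^*(A_j)-\eta^*(F_j)}{t_j}\ge\frac{\rank A_j-\rank F_j}{t_j}=\frac{d_j}{t_j}.
\]
Hence $\bE d_j(u)\le\eta^*(E_j)\exp(-u/t_j)$, and
\[
W_\theta=\int_0^\infty\theta u^{\theta-1}\,\bE[r-\rank X_u]\,du\le\Big(\sum_j\eta^*(E_j)t_j^\theta\Big)\int_0^\infty\theta s^{\theta-1}\exp(-s)\,ds.
\]
The sum equals $\cE_{q,\si}(\xi)=\Mod_{p,\si}(\Ga)^{-\theta}$. The last integral is the $\theta$-th moment of a standard exponential variable, which is at most $1$ by Jensen's inequality.
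\end{proof}

\subsection{Replacement times}

For $\ga\in\Ga$, $b\in\ga$ and $e\in E$, let
\[
D(b,\ga)\defeq E\setminus\cl(\ga-b),\qquad C(e,\ga)\defeq\{b\in\ga:\ga-b+e\in\Ga\}.
\]
So $D(b,\ga)$ consists of the elements that can replace $b$, including $b$ itself, and $C(e,\ga)$ consists of the elements that $e$ can replace.

\begin{definition}
A \emph{state} is a pair $(\ga,\om)$ of a basis and a configuration. The \emph{replacement time} $L(b)$ of $b\in\ga$ is the first time at which an element of $D(b,\ga)$ arrives in $\om$. The \emph{potential} of the state is
\[
\Phi(\ga,\om)\defeq\sum_{b\in\ga}L(b)^\theta.
\]
\end{definition}

For $\theta=1$, the next lemma is a Poisson version of the fact that the expected Vickrey--Clarke--Groves price of a minimum basis is twice its expected cost. The proof follows the threshold argument presented in \cite[Section 4]{js}.

\begin{lemma}\label{lem:vcg}
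Let $\ga^\circ$ be the greedy basis of $\om$, and let $\om^\circ$ be $\om$ with its greedy points removed. Then $\bE\Phi(\ga^\circ,\om^\circ)\le(1+\theta)W_\theta$.
\end{lemma}

\begin{proof}
Let $\tau_a=\tau_a(\om)$ be the first time $s$ at which $a\in\cl X_s$. A point $(a,u)$ added to $\om$ is greedy in the enlarged configuration exactly when $u\le\tau_a$. By Mecke's formula,
\[
W_\theta=\frac1{1+\theta}\sum_a\si(a)\,\bE\tau_a^{1+\theta}.
\]
Suppose that the added point is greedy, and let $\ga$ be the greedy basis of the enlarged configuration. The other greedy points have their elements in $\ga-a$, which is disjoint from $D(a,\ga)$. So, once all the greedy points are removed, $L(a)$ is the first arrival time of $\om$ in $D(a,\ga)$. For $s<L(a)$ we have $X_s\subset\cl(\ga-a)$, and thus $a\notin\cl X_s$. Therefore $L(a)\le\tau_a$, and Mecke's formula gives
\[
\bE\Phi(\ga^\circ,\om^\circ)\le\sum_a\si(a)\,\bE\int_0^{\tau_a}\tau_a^\theta\,du=(1+\theta)W_\theta.\qedhere
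\]
\end{proof}

\section{Uniform bases for $p\ge2$}\label{sec:matroid}

We will turn a uniform basis into the greedy basis one element at a time. An entropy estimate will show that the expected increase in potential is at least of the order of $\cE_{q,\si}(R)$, up to an error of order $W_\theta$. On the other hand, Lemma~\ref{lem:vcg} bounds the final potential.

\subsection{A single exchange}

\begin{definition}
Let $(\ga,\om)$ be a state and $e\in\ga$. Let $(a,u)$ be the first point of $\om$ with $a\in D(e,\ga)$; possibly $a=e$. The \emph{exchange at $e$} produces the state
\[
\ga'=\ga-e+a,\qquad\om'=\om\setminus\{(a,u)\}.
\]
Writing $L'$ for the replacement times of the new state, the \emph{gain} of the exchange is
\[
\kappa\defeq\sum_{b\in C(e,\ga')}\big(L'(b)^\theta-u^\theta\big)_+.
\]
\end{definition}

Choosing the first element of a fundamental cocircuit is the rule behind Tutte's internal activity. It has the following monotonicity property.

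\begin{lemma}\label{lem:monotone}
We have $L'(a)>u$, and $L'(b)\ge L(b)$ for every $b\in\ga-e$. Moreover, $\kappa\le\Phi(\ga',\om')-\Phi(\ga,\om)$.
\end{lemma}

\begin{proof}
Since $D(a,\ga')=D(e,\ga)$, we have $L'(a)>u=L(e)$. Also $a\in C(e,\ga')$, and its contribution to $\kappa$ is $L'(a)^\theta-L(e)^\theta$.

Now let $b\in\ga-e$, and consider the set $S=\ga'-b+e=\ga-b+a$. If $b\notin C(e,\ga')$, then $S$ has rank $r-1$. Hence $\cl(\ga-b)=\cl S=\cl(\ga'-b)$. This set contains $a$, so $L'(b)=L(b)$.

If $b\in C(e,\ga')$, then $S$ is a basis. So $a\in D(b,\ga)$, and $L(b)\le u$. Since $\ga$ is independent,
\[
\cl(\ga-b)\cap\cl(\ga-e)=\cl(\ga-b-e)\subset\cl(\ga'-b).
\]
Thus $D(b,\ga')\subset D(b,\ga)\cup D(e,\ga)$, and $L'(b)\ge\min\{L(b),u\}=L(b)$. It follows that $(L'(b)^\theta-u^\theta)_+\le L'(b)^\theta-L(b)^\theta$. Summing over $b$ completes the proof.
\end{proof}

The gain measures the cost of undoing an exchange. To make this precise, fix $e\in E$ and $\la>0$. For a measurable function $f\ge0$ on states, define
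\[
(P_{e,\la}f)(\ga,\om)\defeq
\begin{cases}
\la\theta u^{\theta-1}\exp(-\la\kappa)\,f(\ga',\om')&\text{if }e\in\ga,\\
0&\text{if }e\notin\ga.
\end{cases}
\]

\begin{lemma}\label{lem:reverse}
If $\ga$ has pmf $\mu_0$ and $\om$ is an independent Poisson process as above, then
\[
\bE\,(P_{e,\la}f)(\ga,\om)\le\si(e)\,\bE f(\ga,\om).
\]
\end{lemma}

\begin{proof}
The map $(\ga,a)\mapsto(\ga',a)$, where $\ga'=\ga-e+a$, is a bijection from the pairs with $e\in\ga$ and $a\in D(e,\ga)$ onto the pairs with $a\in C(e,\ga')$. It satisfies $\mu_0(\ga)\si(a)=\mu_0(\ga')\si(e)$. For such a pair, a point $(a,u)\in\om$ is the one used by the exchange exactly when $u<L'(a)$, where $L'$ is computed in the state $(\ga',\om\setminus\{(a,u)\})$. So, by Mecke's formula, the left-hand side equals
\[
\si(e)\sum_{\ga'\in\Ga}\mu_0(\ga')\,\bE\Big[f(\ga',\om')\sum_{a\in C(e,\ga')}\int_0^{L'(a)}\la\theta u^{\theta-1}\exp(-\la\kappa(u))\,du\Big].
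\]
Here $\om'$ is again a Poisson process, and $\kappa(u)=\sum_{b\in C(e,\ga')}(L'(b)^\theta-u^\theta)_+$. Except at finitely many $u$,
\[
-\frac{d\kappa}{du}=\theta u^{\theta-1}\,\big|\{a\in C(e,\ga'):L'(a)>u\}\big|.
\]
Hence the inner sum of integrals equals $1-\exp(-\la\kappa(0))\le1$.
\end{proof}

\subsection{Exchanging the whole basis}

\begin{theorem}\label{thm:matroid}
Let $\Ga$ be the family of bases of a weighted matroid, let $2\le p<\infty$, and let $K=\exp(2)$. Then
\[
W_\theta\le\Mod_{p,\si}(\Ga)^{-\theta}\le\cE_{q,\si}(R)\le2K\,W_\theta.
\]
In particular, $\cE_{q,\si}(R)<15\,\Mod_{p,\si}(\Ga)^{-\theta}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:W} and \eqref{eq:dual}, only the last inequality of the display remains. Enumerate $E=\{e_1,\dots,e_n\}$ so that $R_i\defeq R(e_i)$ is nonincreasing, and write $\pi_i=\eta_0(e_i)=\si(e_i)R_i$. Since there are no loops, $R_i>0$.

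Start from a state $(\ga_0,\om_0)$ distributed as in Lemma~\ref{lem:reverse}, and let $I=\{i:e_i\in\ga_0\}$. For $i=1,\dots,n$, define $(\ga_i,\om_i)$ as follows. If $i\in I$, perform the exchange at $e_i$ on $(\ga_{i-1},\om_{i-1})$, and call its point $(a_i,u_i)$ and its gain $\kappa_i$. This is possible because earlier steps only remove elements $e_j$ with $j<i$. If $i\notin I$, leave the state unchanged and set $u_i=\kappa_i=0$.

\emph{Step 1: the final state is greedy.} Let $i\in I$. Since $a_i\notin\ga_{i-1}-e_i$, the element $a_i$ differs from every $e_j$ with $j\in I$ and $j>i$. So it is never removed, and the $a_i$ are the $r$ distinct elements of $\ga_n$. By Lemma~\ref{lem:monotone}, the replacement time of $a_i$ in the final state exceeds $u_i$. The deleted points other than $(a_i,u_i)$ have their elements in $\ga_n-a_i$. Therefore every element that arrives in $\om_0$ before time $u_i$ lies in $\cl(\ga_n-a_i)$, and $(a_i,u_i)$ is a greedy point of $\om_0$. This accounts for all $r$ greedy points, so $(\ga_n,\om_n)$ is the state in Lemma~\ref{lem:vcg}. Telescoping the inequality of Lemma~\ref{lem:monotone}, we get
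\begin{equation}\label{eq:budget}
\sum_i\bE u_i^\theta=W_\theta,\qquad\sum_i\bE\kappa_i\le\bE\Phi(\ga_n,\om_n)\le(1+\theta)W_\theta.
\end{equation}

\emph{Step 2: an entropy inequality.} Put $\la_i=K/(\theta R_i^\theta)$ and
\[
Y_i\defeq
\begin{cases}
R_i\,\la_i\theta u_i^{\theta-1}\exp(-\la_i\kappa_i)&\text{if }i\in I,\\
1-\pi_i&\text{if }i\notin I.
\end{cases}
\]
Fix $m\le n$ and a subset $J=\{j_1<\dots<j_l\}$ of $[m]=\{1,\dots,m\}$, and write $P_j=P_{e_j,\la_j}$. On the event $I\cap[m]=J$,
\[
Y_1\cdots Y_m=\prod_{i\in[m]\setminus J}(1-\pi_i)\,\prod_{j\in J}R_j\cdot(P_{j_1}\cdots P_{j_l}1)(\ga_0,\om_0).
\]
The right-hand side is nonnegative on the whole probability space. By $l$ applications of Lemma~\ref{lem:reverse}, its expectation is at most $\prod_{i\in[m]\setminus J}(1-\pi_i)\prod_{j\in J}\pi_j$. Summing over $J$ gives $\bE[Y_1\cdots Y_m]\le1$.

Each $\log Y_i$ is integrable. Indeed, $\kappa_i$ is integrable by \eqref{eq:budget}, and for $i\in I$ the time $u_i$ is the first arrival time of one of the finitely many elements of $E$. So Jensen's inequality gives
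\[
\sum_{i\le m}\bE\log Y_i\le0\qquad\text{for }m=1,\dots,n.
\]
Multiply the $m$-th inequality by $R_m^\theta-R_{m+1}^\theta\ge0$, where $R_{n+1}=0$, and add. We obtain
\begin{equation}\label{eq:abel}
\sum_{i=1}^nR_i^\theta\,\bE\log Y_i\le0.
\end{equation}

\emph{Step 3: estimating each term.} For $i\in I$ we have
\[
\log Y_i=2-(1-\theta)\log(u_i/R_i)-\la_i\kappa_i.
\]
Since $\theta\le1$ and $\theta\log z\le z^\theta-1$, this implies
\[
\theta R_i^\theta\log Y_i\ge(1+\theta)R_i^\theta-(1-\theta)u_i^\theta-K\kappa_i.
\]
The event $i\in I$ has probability $\pi_i$. Its complement contributes $(1-\pi_i)\log(1-\pi_i)\ge-\pi_i$ to $\bE\log Y_i$, where $0\log0=0$. Hence
\[
\theta R_i^\theta\,\bE\log Y_i\ge\pi_iR_i^\theta-(1-\theta)\bE u_i^\theta-K\,\bE\kappa_i.
\]
Finally, $\sum_i\pi_iR_i^\theta=\cE_{q,\si}(R)$. So \eqref{eq:budget} and \eqref{eq:abel} yield
\[
\cE_{q,\si}(R)\le\big(1-\theta+K(1+\theta)\big)W_\theta\le2K\,W_\theta.\qedhere
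\]
\end{proof}

\section{Spanning trees in the $p=2$ case}\label{sec:trees}

Now let $\Ga$ be the family of spanning trees of $G=(V,E,\si)$. For functions on $V$, write
\[
\langle f,h\rangle\defeq\sum_{e=xy}\si(e)\big(f(x)-f(y)\big)\big(h(x)-h(y)\big),
\]
where each edge is counted once. Fix a root $o\in V$. The \emph{Green function} $g$ is determined by $g(x,o)=0$ and
\begin{equation}\label{eq:green}
\langle g(x,\cdot),f\rangle=f(x)-f(o)\qquad\text{for all }f:V\to\mathbb R.
\end{equation}
It is symmetric, and $0\le g(x,y)\le g(x,x)$ by the maximum principle. The effective resistance between $x$ and $y$ is $g(x,x)+g(y,y)-2g(x,y)$. In particular, $\varphi_o(x)\defeq g(x,x)$ is the effective resistance between $o$ and $x$.

\begin{definition}
The \emph{oriented overlap} of $G$ is
\[
H(G)\defeq\sum_{e=xy}\si(e)\Big[\big(g(x,x)-g(x,y)\big)^2+\big(g(y,y)-g(x,y)\big)^2\Big].
\]
\end{definition}

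The name is explained in Section~\ref{sec:interp}. The identity $2s^2+2t^2=(s+t)^2+(s-t)^2$ gives
\begin{equation}\label{eq:H}
2H(G)=\cE_{2,\si}(R)+\langle\varphi_o,\varphi_o\rangle.
\end{equation}
The last term is four times the gamma constant of \cite{rsw}, which is known not to depend on the root. Indeed, $\varphi_z=\varphi_o+\varphi_o(z)-2g(z,\cdot)$, so by \eqref{eq:green},
\[
\langle\varphi_z,\varphi_z\rangle=\langle\varphi_o,\varphi_o\rangle-4\varphi_o(z)+4g(z,z)=\langle\varphi_o,\varphi_o\rangle.
\]
Thus $H(G)$ does not depend on the root either.

Let $G/e$ be the graph obtained by identifying the ends of $e$ and discarding loops. The next lemma is a discrete relative of Cinkir's formula \cite{cinkir} for the change in the tau constant when two points of a metric graph are identified.

\begin{lemma}\label{lem:contract}
For every edge $e$, we have $H(G)\le H(G/e)+R(e)$.
\end{lemma}

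\begin{proof}
Choose the root so that $e$ joins $o$ to some vertex $z$. Put $c=R(e)=g(z,z)$ and $h=g(z,\cdot)/c$. Then $0\le h\le1$, $h(o)=0$, $h(z)=1$, and
\begin{equation}\label{eq:h}
\langle h,f\rangle=\frac{f(z)-f(o)}c\qquad\text{for all }f.
\end{equation}
The function $g'(x,y)=g(x,y)-c\,h(x)h(y)$ vanishes when $x$ or $y$ lies in $\{o,z\}$. It satisfies \eqref{eq:green} whenever $f(o)=f(z)$. So $g'$ is the Green function of $G/e$, rooted at the merged vertex, and in particular $g'\ge0$. Let $\varphi'(x)=g'(x,x)$. Substituting
\[
g(x,x)-g(x,y)=g'(x,x)-g'(x,y)+c\,h(x)\big(h(x)-h(y)\big)
\]
into the definition of $H$ and expanding the squares, we find
\begin{align*}
H(G)-H(G/e)&=2c\,\langle h,h\varphi'\rangle-2c\sum_{a=xy}\si(a)\,g'(x,y)\big(h(x)-h(y)\big)^2\\
&\quad+c^2\sum_{a=xy}\si(a)\big(h(x)^2+h(y)^2\big)\big(h(x)-h(y)\big)^2.
\end{align*}
The first term is zero by \eqref{eq:h}, and the second is nonpositive. Since $h(x)^2+h(y)^2\le h(x)+h(y)$, the third is at most $c^2\langle h,h^2\rangle$, which equals $c$ by \eqref{eq:h}.
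\end{proof}

\begin{theorem}\label{thm:trees}
Let $\Ga$ be the family of spanning trees of a connected weighted graph with at least two vertices. Then
\[
H(G)\le\Mod_{2,\si}(\Ga)^{-1}\le\sum_{e\in E}\si(e)R(e)^2<2H(G).
\]
In particular, $\cE_{2,\si}(R)<2\,\Mod_{2,\si}(\Ga)^{-1}$.
\end{theorem}

\begin{proof}
The middle inequality follows from \eqref{eq:dual}. The last one follows from \eqref{eq:H}, because $\varphi_o$ is not constant. For the first, let $m(G)$ denote the minimum in \eqref{eq:dual} with $q=2$. We prove that $H(G)\le m(G)$ by induction on $|V|$, both sides being zero for a single vertex.

Let $\mu^*$, $\eta^*$ and $\xi$ be as in Lemma~\ref{lem:level}. Let $t=\min\xi$ and $A=\{\xi=t\}$. Then
\[
\sum_{e\in A}\si(e)R(e)=\eta_0(A)\le\rank A=\eta^*(A)=t\,\si(A).
\]
So some edge $e$ has $R(e)\le t$.

Draw a tree from $\mu^*$, and delete one edge from its path between the ends of $e$. What remains is a spanning tree of $G/e$. If $\delta(a)$ is the probability that $a$ is the deleted edge, then $0\le\delta\le\eta^*$ and $\delta(E)=1$. Therefore
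\[
m(G/e)\le\sum_a\frac{(\eta^*(a)-\delta(a))^2}{\si(a)}\le\sum_a\xi(a)\big(\eta^*(a)-\delta(a)\big)\le m(G)-t.
\]
By Lemma~\ref{lem:contract} and the induction hypothesis,
\[
H(G)\le H(G/e)+R(e)\le m(G/e)+t\le m(G).\qedhere
\]
\end{proof}

\section{A probabilistic interpretation}\label{sec:interp}

In this section $\si\equiv1$. Orient a uniform spanning tree toward the root $o$. By Kirchhoff's description of currents \cite[Section 4.2]{lp}, a given edge $xy$ belongs to the tree and points from $x$ to $y$ with probability $g(x,x)-g(x,y)$. So $H(G)$ is the expected number of edges that two independent uniform trees share \emph{with the same orientation}. Theorem~\ref{thm:trees} says that these edges account for more than half of the expected overlap, and that no pmf can bring the expected overlap below their expected number.

\begin{example}
Let $G$ be a triangle with a pendant edge, for which $\Mod_2(\Ga)^{-1}=7/3$ by \cite[Section 5]{apc}. Root $G$ at the vertex of degree three. The pendant edge always points to the root. The other two vertices of the triangle each point to the root with probability $2/3$, and to each other with probability $1/3$. Thus $H(G)=1+2(4/9+1/9)=19/9$, and Theorem~\ref{thm:trees} reads
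\[
\frac{19}9\le\frac73\le\frac73<\frac{38}9.
\]
\end{example}

Effective resistance also gives an approximate solution of the primal problem.

\begin{corollary}
For every spanning tree $\ga$,
\[
\bE_{\mu_0}|\ga\cap\underline\ga|=R(\ga)\ge H(G)>\tfrac12\,\bE_{\mu_0}|\underline\ga\cap\underline\ga'|.
\]
Hence $R/H(G)$ is admissible, and its energy is less than $4\Mod_2(\Ga)$.
\end{corollary}

\begin{proof}
Contract the edges of $\ga$ one at a time. Contraction does not increase effective resistances, so Lemma~\ref{lem:contract} gives $H(G)\le R(\ga)$. By Theorem~\ref{thm:trees}, $H(G)>\cE_2(R)/2$, and so $\cE_2(R)/H(G)^2<4/\cE_2(R)\le4\Mod_2(\Ga)$.
\end{proof}

Any convenient pmf now yields an upper bound for the overlap of the uniform one.

\begin{corollary}
Let $Q=\bE_{\mu_0}|\underline\ga\cap\underline\ga'|=\sum_eR(e)^2$.
\begin{itemize}
\item[(i)] For a matroid of rank $r$ with $k$ disjoint bases, $Q<15r/k$.
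\item[(ii)] For a $k$-edge-connected graph, $Q<4(|V|-1)/k$.
\item[(iii)] For every matroid, $W_1\le Q<15W_1$, where $W_1$ is the expected weight of a minimum basis under i.i.d.\ standard exponential weights.
\end{itemize}
\end{corollary}

\begin{proof}
If a pmf has usage at most $s$ everywhere, its expected overlap is at most $sr$. For (i), choose one of the $k$ bases at random and apply Theorem~\ref{thm:matroid}. For (ii), double every edge. The new graph is $2k$-edge-connected, so it has $k$ edge-disjoint spanning trees by the theorem of Tutte and Nash-Williams \cite{nw}. This gives a pmf on $\Ga$ with usage at most $2/k$, and Theorem~\ref{thm:trees} applies. Part (iii) is Theorem~\ref{thm:matroid} with $p=2$.
\end{proof}

\section{Examples of nearly extremal families}\label{sec:examples}

The examples below use weights, which may be taken rational. The ratio of $\cE_{q,\si}(R)$ to $\Mod_{p,\si}(\Ga)^{-\theta}$ is unchanged if we rescale $\si$. It is also unchanged if we replace an element of integer weight $w$ by $w$ parallel elements of weight one, since by convexity it is optimal to use the copies equally. So each example has an unweighted version, with parallel elements.

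\begin{example}[The constant $2$ is sharp]\label{ex:two}
Fix $\epsilon>0$ and an integer $N\ge2$. Let $G_0$ be one edge of weight $1$, with its ends as terminals. Given $G_j$, let $\alpha_j$ be the effective resistance between its terminals. Form $G_{j+1}$ by placing $N$ copies of $G_j$ in series and joining the two outer terminals, which become the new terminals, by an edge of weight $\epsilon/(N\alpha_j)$. Then $\alpha_j=N^j(1+\epsilon)^{-j}$.

Let $Q_j$ be the value of $\cE_{2,\si}(R)$ for $G_j$. The new edge of $G_{j+1}$ has usage $\epsilon/(1+\epsilon)$, so it contributes $\epsilon N\alpha_j/(1+\epsilon)^2$ to $Q_{j+1}$. A spanning tree of $G_{j+1}$ restricts to a spanning tree on all but at most one of the copies. Under $\mu_0$, a given copy is the exception with probability at most $1/N$. Conditioned on not being the exception, it carries its own weighted uniform tree. Therefore
\begin{equation}\label{eq:rec}
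\frac{Q_{j+1}}{N^{j+1}}\ge\Big(1-\frac1N\Big)^2\frac{Q_j}{N^j}+\frac\epsilon{(1+\epsilon)^2}\,\frac{\alpha_j}{N^j},\qquad Q_0=1.
\end{equation}
The $N^J$ copies of $G_0$ form a spanning tree of $G_J$. The pmf concentrated on this tree shows that $\Mod_{2,\si}(\Ga)^{-1}\le N^J$. Hence
\[
\liminf_{N\to\infty}Q_J\Mod_{2,\si}(\Ga)\ge1+\frac\epsilon{(1+\epsilon)^2}\sum_{j=0}^{J-1}(1+\epsilon)^{-j}.
\]
As $J\to\infty$, the right-hand side tends to $1+1/(1+\epsilon)$. Letting $\epsilon\to0$, we see that the constant in Theorem~\ref{thm:trees} cannot be lowered, even for series-parallel graphs.
\end{example}

\begin{example}[Matroids require the constant $3$]
Let $M_0$ be the matroid of rank one with a single element of weight $1$. Give each set the product of the weights of its elements. For a matroid $M_j$, let $\alpha_j$ be the total weight of the independent sets with one element fewer than a basis, divided by the total weight of the bases. Thus $\alpha_0=1$.

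Form $M_{j+1}$ from the direct sum of $N$ copies of $M_j$ by adding an element of weight $\epsilon/(N\alpha_j)$ in general position. That is, the new bases consist of the new element together with any independent set of the direct sum that is one element short of a basis. The total weight of the bases is thereby multiplied by $1+\epsilon$. So the new element has usage $\epsilon/(1+\epsilon)$, and \eqref{eq:rec} holds for the same reason as before.

To estimate $\alpha_{j+1}$, count the sets that omit the new element and are one short in one copy, and those that contain it and are one short in each of two copies. This gives
\[
\alpha_{j+1}\ge\frac1{1+\epsilon}\left(N\alpha_j+\frac\epsilon{N\alpha_j}\binom N2\alpha_j^2\right)=\frac{N+\epsilon(N-1)/2}{1+\epsilon}\,\alpha_j.
\]
The copies of $M_0$ form a basis of $M_J$, so again $\Mod_{2,\si}(\Ga)^{-1}\le N^J$, and
\[
\liminf_{N\to\infty}Q_J\Mod_{2,\si}(\Ga)\ge1+\frac\epsilon{(1+\epsilon)^2}\sum_{j=0}^{J-1}\Big(\frac{1+\epsilon/2}{1+\epsilon}\Big)^j.
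\]
The right-hand side tends to $1+2/(1+\epsilon)$ as $J\to\infty$. Thus, for $p=2$, the best constant valid for all matroids lies between $3$ and $2\exp(2)$. We do not know whether it equals $3$.
\end{example}

\begin{example}[Failure for $p<2$]
Let $G$ be a cycle with $n$ edges of weight $1$ and one edge $e$ of weight $1/n$. The tree that omits $e$ shows that $\Mod_{p,\si}(\Ga)^{-\theta}\le n$. On the other hand, $R(e)=n/2$. So
\[
\cE_{q,\si}(R)\,\Mod_{p,\si}(\Ga)^\theta\ge2^{-q}n^{q-2}.
\]
If $1<p<2$, then $q>2$ and this tends to infinity with $n$. Hence the uniform pmf is within a constant factor of optimal on all graphs precisely when $p\ge2$, and expected overlap is the endpoint case.
\end{example}

\begin{thebibliography}{99}

\bibitem{achpst} N.~Albin, J.~Clemens, D.~Hoare, P.~Poggi-Corradini, B.~Sit and S.~Tymochko, \emph{Fairest edge usage and minimum expected overlap for random spanning trees}, arXiv:1805.10112.

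\bibitem{apc} N.~Albin and P.~Poggi-Corradini, \emph{Minimal subfamilies and the probabilistic interpretation for modulus on graphs}, arXiv:1605.08462.

\bibitem{aov} N.~Anari, S.~Oveis Gharan and C.~Vinzant, \emph{Log-concave polynomials I: entropy and a deterministic approximation algorithm for counting bases of matroids}, arXiv:1807.00929.

\bibitem{ccpv} G.~Calinescu, C.~Chekuri, M.~P\'al and J.~Vondr\'ak, \emph{Maximizing a submodular set function subject to a matroid constraint}, Proceedings of IPCO 2007, 182--196.

\bibitem{cinkir} Z.~Cinkir, \emph{The tau constant of a metrized graph and its behavior under graph operations}, Electron. J. Combin. 18 (2011), P81.

\bibitem{fujishige} S.~Fujishige, \emph{Lexicographically optimal base of a polymatroid with respect to a weight vector}, Math. Oper. Res. 5 (1980), 186--196.

\bibitem{glmmps} M.~Goswami, V.~Livanos, P.~Manurangsi, A.~Merino, G.~Park and A.~Srinivasan, \emph{The power of sampling for finding far-apart bases in matroids}, arXiv:2611.27934.

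\bibitem{js} S.~Janson and G.~B.~Sorkin, \emph{VCG auction mechanism cost expectations and variances}, arXiv:1310.1777.

\bibitem{last-penrose} G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2017.

\bibitem{lp} R.~Lyons and Y.~Peres, \emph{Probability on Trees and Networks}, Cambridge University Press, 2016.

\bibitem{nw} C.~St.~J.~A.~Nash-Williams, \emph{Edge-disjoint spanning trees of finite graphs}, J. London Math. Soc. 36 (1961), 445--450.

\bibitem{rsw} H.~Richman, F.~Shokrieh and C.~Wu, \emph{Counting two-forests and random cut size via potential theory}, arXiv:2308.03859.

\bibitem{tpc} H.~Truong and P.~Poggi-Corradini, \emph{Modulus for bases of matroids}, arXiv:2404.05650.

\end{thebibliography}

\end{document}
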